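# Iterated Belief Revision Beyond the Grue Hierarchy: Exact Thresholds for Inductive Amnesia

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jeffrey and ratchet operators of iterated belief revision penalize refuted possibilities by a parameter $\alpha$. Kelly showed that $\alpha=2$ lets both operators solve every problem in his grue hierarchy, and asked whether it lets them identify the answer to every solvable empirical question. This paper answers that question and extends his scale to arbitrary problems. With $\alpha=2$, both operators identify every countable set of data streams without ever forgetting a datum. For general questions, no finite $\alpha$ suffices, even if it is chosen afresh at each stage. For questions solvable with $n\ge1$ retractions, the exact threshold is $n+1$. If the agent need only converge to the right answer, and may keep holding other false beliefs, then one finite value again suffices for every solvable question.

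## 0.1 Introduction

An agent who revises her beliefs usually demotes refuted possibilities instead of discarding them. This leaves room to correct the data later, but it carries a risk. Each later surprise makes some possibilities more plausible, and an already refuted one may be among them. If it returns to the bottom of her ranking, she has forgotten the datum that refuted it. How far must refuted possibilities be demoted if she is to be sure of reaching the truth?

Kelly (1999) studied this conflict between memory and prediction under the name *inductive amnesia*. His main theorem classifies six revision operators by their performance on the *grue hierarchy*, whose problems arise from one binary data stream by finitely many tail reversals. Two of the operators behave in a striking way: the Jeffrey operator of Spohn (1988) and the ratchet operator based on Darwiche and Pearl (1997). Both fail near the bottom of the hierarchy when $\alpha=1$, and both solve all of it when $\alpha=2$.

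Kelly also proved that the ratchet operator with $\alpha=2$ identifies every countable set of streams. His corresponding result for the Jeffrey operator uses $\alpha=\omega$. He left open whether either operator with $\alpha=2$ is complete for arbitrary empirical questions.

I show that the value 2 suffices for the Jeffrey operator on every countable problem, and that the open question has a negative answer for both operators. The required value grows by one with each retraction that the questions may demand. A single yes-or-no question defeats all finite values.

Later work has concentrated on operators without a numerical parameter. Baltag, Gierasimczuk and Smets (2016, 2019) establish universality results for conditioning and lexicographic revision over general observation spaces. Baccini et al. (2025) examine what minimal revision can learn. I know of no earlier answer to Kelly's question.

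Several ingredients are borrowed. The positive construction counts switches between hypotheses, as do Kelly's grue distance and the literature on tracking experts (Herbster and Warmuth 1998), where growing pools of hypotheses also appear (Shalizi et al. 2011; Mourtada and Maillard 2017). The negative proofs use Kelly's technique of stacking ever less plausible worlds, and his observation that two worlds with the same future cannot change order. They combine these with a locking argument in the manner of Blum and Blum (1975).

## 0.2 Implausibility and Its Revision

Let $U=\omega^\omega$ be the set of *data streams*, or worlds, and let $B=2^\omega$. The letters $\sigma,\tau$ range over finite sequences, and juxtaposition denotes concatenation. Write $e|t$ for the first $t$ outcomes of $e$, and $[\sigma]$ for the set of streams extending $\sigma$. These sets generate the topology on $U$. The datum that outcome $a$ occurs at position $n$ is $[n,a]=\{w:w(n)=a\}$.

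An *epistemic state* is a partial function $r$ from $U$ to the ordinals. Its *belief state* is $r^{-1}(0)$, and I call a world *believed* when it belongs to this set. Let $r(E)$ be the least value of $r$ on $E$. For $w\in E\cap\operatorname{dom}(r)$, let $r(w|E)$ be the unique $\gamma$ with $r(E)+\gamma=r(w)$.

**Definition 1 (the Jeffrey and ratchet operators)** On input $E$, both operators leave the domain unchanged and give a world $w\in E$ the rank $r(w|E)$. A world $w\notin E$ receives the rank

$$r(w|U-E)+\alpha\quad\text{under }J_\alpha,\qquad\qquad r(w)+\alpha\quad\text{under }R_\alpha.$$

An *implementation* of an operator pairs it with an initial state $r$. Let $r_\sigma$ be the state reached by revising successively on $[0,\sigma(0)],[1,\sigma(1)],\ldots$, and let $b_\sigma$ be its belief state.

## 0.3 Inductive Problems

A *method* $f$ maps finite sequences to subsets of $U$. In particular, an implementation determines the method $\sigma\mapsto b_\sigma$. A *question* is a partition $\Theta$ of $U$, and $\Theta(e)$ is the cell containing $e$. The following success criteria are Kelly's.

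**Definition 2 (identification and retractions)**

1. The method $f$ *identifies $\Theta$ given $K\subseteq U$* if, for each $e\in K$, we have $e\in f(e|t)\subseteq\Theta(e)$ for all large $t$.
2. It *identifies $K$* if it identifies the partition into singletons given $K$.
3. It *retracts* on $e$ at $t$ if $f(e|t+1)\not\subseteq f(e|t)$. It succeeds *with $n$ retractions* if it succeeds and retracts at most $n$ times on each $e\in K$.

A problem is *identifiable* if some method identifies it. An operator *can identify* it if some implementation does. A method has *perfect memory* if $\emptyset\ne f(\sigma)\subseteq[\sigma]$ for every $\sigma$.

Two streams are *finite variants* if they differ at finitely many positions. This relation divides $B$ into *variation classes*. Kelly's problem $G^\omega_{\rm even}(e_0)$ is the variation class of $e_0$. His $G^\omega(e_0)$, the top of the grue hierarchy, is the union of the classes of $e_0$ and its complement.

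I use the following results, which are propositions 1, 2, 8, 9 and 30.1 of Kelly (1999).

**Proposition 1 (Kelly)**

1. *$\Theta$ is identifiable given $K$ if and only if countably many cells meet $K$ and each meets it in a countable union of sets closed in $K$. A set $K$ is identifiable if and only if it is countable.*
2. *$J_\omega$ and $R_\omega$ can identify every identifiable problem.*
3. *If a problem is identifiable with $n$ retractions, then $J_{n+1}$ and $R_{n+1}$ can identify it with $n$ retractions.*
4. *$J_1$ and $R_1$ can identify any single variation class.*

## 0.4 Some Properties of the Two Operators

The negative results depend only on the following facts about a single revision.

**Proposition 2** *Revise a state on $E$ by $J_\alpha$ or $R_\alpha$.*

1. *The order of ranks among worlds in $E$, including ties, is unchanged. Believed worlds in $E$ remain believed. If the domain meets $E$, the new belief state is nonempty.*
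2. *A believed world outside $E$ receives rank exactly $\alpha$.*
3. *If $\alpha\ge1$, the new belief state is contained in $E$. If, in addition, the old belief state meets $E$, then the new one is its intersection with $E$.*

Proof: Immediate from definition 1. ⊣

The positive results depend on a condition that limits how much one past outcome can affect the plausibility of a given future. Write $r[\sigma]$ for $r([\sigma])$, and put $r[\sigma,\neg a]=\min_{c\ne a}r[\sigma c]$.

**Definition 3 (stability)** Let $\alpha$ be finite. A state $r$ is *$\alpha$-stable* if it takes natural number values, it attains 0, its domain is closed under finite variation in $U$, and

$$r(\sigma ax)-r[\sigma a]<r(\sigma cx)-r[\sigma,\neg a]+\alpha$$

whenever $a\neq c$ and $\sigma ax\in\operatorname{dom}(r)$.

**Proposition 3 (memory lemma)** *Let $r$ be $\alpha$-stable and let $\alpha\le\beta<\omega$. Under either $J_\beta$ or $R_\beta$, for every $\sigma$,*

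$$b_\sigma=\{x\in[\sigma]:r(x)=r[\sigma]\}.$$

*In particular, both implementations have perfect memory.*

Proof: In Appendix I. ⊣

## 0.5 The Main Result

**Proposition 4 (the general scale)** *Let $n\ge1$. For each task below, the last column gives the least ordinal $\alpha$ at which $J_\alpha$ can perform every instance of the task. It is also the least such ordinal for $R_\alpha$. The initial state may depend on the instance.*

| | Task | Bounds from Kelly (1999) | Exact value |
|---|---|---|---|
| (a) | Identify a countable set $K$ | $J$: from $2$ to $\omega$; $R$: $2$ | $2$ |
| (b) | Identify $\Theta$ given $K$, when this is possible with $n$ retractions | from $2$ to $n+1$ (for $n\geq2$) | $n+1$ |
| (c) | Identify $K$ with some finite bound on retractions, when this is possible with $n$ retractions | from $2$ to $n+1$ (for $n\geq2$) | $n+1$ |
| (d) | Identify $\Theta$ given $K$, when this is possible at all | from $2$ to $\omega$ | $\omega$ |

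*Moreover:*

1. *In (a), one initial state, depending only on $K$, serves both operators at every finite $\alpha\ge2$ and gives them perfect memory.*
2. *In each of (b), (c) and (d), one problem defeats both operators at all smaller values of $\alpha$.*
3. *In (d), that problem can be a question with two cells, given $U$ or given $B$. It defeats the operators even if the agent selects a new positive finite $\alpha$ for each revision, as a function of the data.*

Proof: Row (a) and clause 1 follow from proposition 8 in Appendix I and propositions 9 and 10 in Appendix II. The other upper bounds are in proposition 1. The other lower bounds, with clauses 2 and 3, follow from proposition 14 in Appendix II. ⊣

When the background assumption $K$ is insensitive to finitely many outcomes, the threshold can be read directly from $K$.

**Proposition 5 (trichotomy)** *Let $K\subseteq B$ be a nonempty analytic (for example, Borel) union of variation classes. For either operator, the least $\alpha$ at which it can identify, given $K$, every question identifiable given $K$ is*

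- $1$, *if $K$ is a single class;*
- $2$, *if $K$ is countable and contains more than one class;*
- $\omega$, *if $K$ is uncountable.*

Proof: In Appendix II. ⊣

Kelly's values for $G^\omega_{\rm even}(e_0)$ and $G^\omega(e_0)$ are the cases of one class and of two complementary classes.

To see why 2 suffices in (a), enumerate $K$ and make one more of its members available at each position. Rank a stream by the number of breaks needed to cut it into stretches that each follow an available hypothesis. One extra break allows a fresh start. Hence changing the past alters the additional cost of any future by at most one, and a penalty of two always outweighs that difference.

The lower bounds exploit the demand that beliefs be true. Suppose one answer to the question contains the set $F=\{000,111\}^\omega$. A successful agent must, after some initial segment, stop retracting on all data compatible with $F$. At the start of a later block, show her a 1. The believed worlds that predicted 0 rise to rank $\alpha$. Now continue with a future that $F$ allows after that 0. One of the refuted worlds will fit the new data for as long as we like. If the question forces $\alpha$ further surprises, such a world returns to her belief state and the 1 is forgotten.

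We cannot know in advance where she will stop retracting, so this difficulty must be placed at every branching point of $F$. Appendix II does so while keeping the question identifiable.

Rows (a) and (c) together show that a small penalty has a cost even where it permits success. There is a countable set, identifiable with two retractions, that $J_2$ and $R_2$ can identify only with an unbounded number of retractions.

## 0.6 Dropping the Truth of Beliefs

Identification requires that the whole belief state eventually be true. One might ask only that it eventually entail the right answer, as in the success criterion of Baltag, Gierasimczuk and Smets (2016).

**Definition 4** The method $f$ *answers $\Theta$ given $K$* if, for each $e\in K$, we have $\emptyset\ne f(e|t)\subseteq\Theta(e)$ for all large $t$.

For unrestricted methods the two criteria make the same problems solvable, since a conjecture contained in a cell can be replaced by that cell. For the two operators they differ. Recall that an epistemic state is a partial function, so it need not rank every member of $K$.

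**Proposition 6 (completeness for answering)** *If $\Theta$ is identifiable given $K$, then there is an initial state from which $J_\alpha$ and $R_\alpha$ answer $\Theta$ given $K$, with perfect memory, for every finite $\alpha\ge7$.*

Proof: In Appendix III. ⊣

By proposition 2.1, beliefs that are true once remain true. So on the question of proposition 4.3, the agent of proposition 6 remembers everything and always converges to the correct answer, yet there is a stream on which her belief state is false at every stage. No other choice of initial state or finite $\alpha$ answers that question without this defect.

## 0.7 Conclusion

The value $\alpha=2$ is sufficient on the grue hierarchy because that hierarchy is countable. For arbitrary questions, or under a bound on retractions, the worst case requires Kelly's general upper bounds in full. Those bounds come from placing every refuted world above every unrefuted one.

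Two matters remain open. I do not claim that 7 is optimal in proposition 6. The least value sufficient for answering is at least 2, since answering and identifying coincide for the singleton question. Also, the state constructed for row (a) ranks some streams outside $K$, as Kelly's definitions permit. I do not know whether $J_2$ can always succeed with domain exactly $K$.

## 0.8 Bibliography

E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

A. Baltag, N. Gierasimczuk and S. Smets (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", arXiv:1606.07518.

A. Baltag, N. Gierasimczuk and S. Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

L. Blum and M. Blum (1975) "Toward a Mathematical Theory of Inductive Inference", *Information and Control* 28: 125–155.

A. Darwiche and J. Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

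M. Herbster and M. Warmuth (1998) "Tracking the Best Expert", *Machine Learning* 32: 151–178.

A. Kechris (1995) *Classical Descriptive Set Theory*, New York: Springer.

K. T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50. Proposition numbers refer to the version dated September 24, 2001.

J. Mourtada and O.-A. Maillard (2017) "Efficient Tracking of a Growing Number of Experts", arXiv:1708.09811.

C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner and A. Clauset (2011) "Adapting to Non-stationarity with Growing Expert Ensembles", arXiv:1103.0949.

W. Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. Harper and B. Skyrms, Dordrecht: Kluwer.

## 0.9 Appendix I: Completeness Proofs

**Proof of proposition 3** We show by induction on $n=|\sigma|$ that, whenever $\sigma x\in\operatorname{dom}(r)$,

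(i) $r_\sigma(\sigma x)=r(\sigma x)-r[\sigma]$, and

(ii) $r_\sigma(\tau x)>r_\sigma(\sigma x)$ for every $\tau\ne\sigma$ of length $n$.

These imply the proposition. They hold for $n=0$ because $r$ attains 0.

Assume them for $\sigma$, and let the next datum be $E=[n,a]$. Replacing the first $n$ outcomes of a world by $\sigma$ does not affect its membership in $E$. By (ii), it does not raise its current rank. So (i) gives

$$r_\sigma(E)=r[\sigma a]-r[\sigma],\qquad r_\sigma(U-E)=r[\sigma,\neg a]-r[\sigma].$$

The first equation yields (i) for $\sigma a$. By the second, when $c\ne a$, the operator $J_\beta$ gives $\sigma cx$ the rank $r(\sigma cx)-r[\sigma,\neg a]+\beta$. The operator $R_\beta$ gives it at least this rank. Stability therefore implies

$$r_{\sigma a}(\sigma cx)>r_{\sigma a}(\sigma ax)\qquad(c\neq a).$$

Finally, let $\tau\ne\sigma$ have length $n$, and let $c$ be arbitrary. The worlds $\tau cx$ and $\sigma cx$ agree at position $n$, so the revision shifts them by the same amount. Hence

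$$r_{\sigma a}(\tau cx)>r_{\sigma a}(\sigma cx)\ge r_{\sigma a}(\sigma ax).$$

The last two displays give (ii) for $\sigma a$. ⊣

**Definition 5 (breaks)** A *pool* is a sequence $Q_0\subseteq Q_1\subseteq\cdots$ of nonempty finite subsets of $U$. Let $x$ be a finite or infinite sequence. A finite set $S$ of positions of $x$ is a *break set* for $x$ if, on every nonempty interval $I$ of positions of $x$ disjoint from $S$, the sequence $x$ agrees with some member of $Q_{\min I}$. Infinite intervals are included.

**Proposition 7 (break lemma)** *Fix a pool.*

1. *If $S$ is a break set for $x$, then $S\cap[0,n)$ is one for $x|n$. Also, $S\cup\{n\}$ is one for any sequence obtained from $x$ by changing position $n$.*
2. *A break set for $\sigma$ is also a break set for some stream in $[\sigma]$.*
3. *A stream with a break set contained in $[0,n)$ agrees from position $n$ onward with a member of $Q_n$.*
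4. *Let $|\sigma|=|\tau|=n$. If $S$ is a break set for $\sigma$ and $S'$ is one for the stream $\tau x$, then $S\cup\{n\}\cup(S'\cap[n,\infty))$ is one for $\sigma x$.*

Proof: Parts 1 and 3 follow directly from the definition.

For 2, let $S$ be the break set. Put $p=1+\max S$, or $p=0$ if $S$ is empty. Some $w\in Q_p$ agrees with $\sigma$ on the possibly empty interval $[p,|\sigma|)$. Continue $\sigma$ by following $w$. An interval disjoint from $S$ lies either below $p$, where the hypothesis applies, or in $[p,\infty)$, where $w$ serves.

For 4, an interval omitting $n$ lies wholly below or wholly above $n$. Use $S$ in the first case and $S'$ in the second. ⊣

**Proposition 8 (completeness at 2)** *For each countable $K$ there is a 2-stable state from which $J_\beta$ and $R_\beta$ identify $K$, for every finite $\beta\ge2$.*

Proof: We may assume $K\ne\emptyset$. List it as $e_0,e_1,\ldots$, allowing repetitions, and let $Q_n=\{e_0,\ldots,e_n\}$. Let $r(x)$ be the least size of a break set for $x$, when one exists.

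Then $r(e_i)\le i$, because $[0,i)$ is a break set for $e_i$. In particular, $r(e_0)=0$. By proposition 7.1, the domain is closed under finite variation. By 7.1 and 7.2, $r[\sigma]$ is the least size of a break set for $\sigma$. Consequently:

(i) a smallest break set for $\tau x$ has at most $r(\tau x)-r[\tau]$ members in $[|\tau|,\infty)$.

Apply 7.4 to smallest break sets for $\sigma a$ and $\sigma cx$, where $c\ne a$. By (i),

$$r(\sigma ax)-r[\sigma a]\le r(\sigma cx)-r[\sigma c]+1\le r(\sigma cx)-r[\sigma,\neg a]+1.$$

So $r$ is 2-stable. By proposition 3, $b_\sigma$ consists of the $x\in[\sigma]$ with $r(x)=r[\sigma]$. By (i) and 7.3, each such $x$ follows a member of $Q_{|\sigma|}$ after $\sigma$. Thus $b_\sigma$ is finite.

Let $e\in K$. The numbers $r[e|t]$ are nondecreasing and bounded by $r(e)$, so they are eventually constant. From then on, the sets $b_{e|t}$ form a decreasing sequence of nonempty finite sets. Since $b_{e|t}\subseteq[e|t]$, they eventually equal $\{e\}$. ⊣

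## 0.10 Appendix II: Restrictiveness Proofs

Throughout this appendix the operator is $J_\alpha$ or $R_\alpha$ with $\alpha$ finite. The initial state may have any domain and any ordinal values.

**Proposition 9** *If some $e\in K$ is a limit of members of $K-\Theta(e)$, then neither operator can identify $\Theta$ given $K$ with $\alpha=0$.*

Proof: Suppose an implementation succeeds. Choose $t$ with $e\in b_{e|t}$, and choose $e'\in K\cap[e|t]$ outside $\Theta(e)$. By propositions 2.1 and 2.2, $e$ remains believed whatever data follow. So the implementation fails on $e'$. ⊣

The next argument extends an idea of Kelly and Schulte (Kelly 1999, proposition 27).

**Proposition 10** *If $K$ includes two variation classes, then neither operator can identify $K$ with $\alpha=1$.*

Proof: Let $e_0,e_1$ represent the two classes, and suppose an implementation succeeds. Choose $n$ with $b_{e_0|n}=\{e_0\}$. Let $e$ follow $e_0$ below $n$ and $e_1$ thereafter. For $t\ge n$, let $w_t$ follow $e$ below $t$ and $e_0$ thereafter. All these streams are in $K$, hence in the domain, and $w_t\ne e$.

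We show that $w_t\in b_{e|t}$ for all $t\ge n$, which contradicts success on $e$. This holds for $t=n$. Assume it for $t$. If $e(t)=e_0(t)$, then $w_{t+1}=w_t$ remains believed.

Otherwise $r_{e|t+1}(w_t)=1$. The distinct worlds $w_t$ and $w_{t+1}$ agree after position $t$. If $r_{e|t+1}(w_{t+1})\ge1$, then by proposition 2.1, at each later stage along $w_{t+1}$, the world $w_t$ is believed whenever $w_{t+1}$ is. This contradicts success on $w_{t+1}$. So $w_{t+1}\in b_{e|t+1}$. ⊣

Now fix a nonempty perfect set $F\subseteq B$ whose distinct members differ in at least three positions. An example is $\{000,111\}^\omega$. Let $T$ be the set of finite initial segments of members of $F$. Call $\sigma$ a *fork* if $\sigma0,\sigma1\in T$. Every member of $T$ extends to a fork. For each fork, put

$$X_\sigma=\{\sigma1x:\sigma0x\in F\}.$$

This is a nonempty perfect subset of $B$, so it is homeomorphic to $2^\omega$. Identify $2^\omega$ with the power set of $\omega$, and fix a homeomorphism $\varphi_\sigma:2^\omega\to X_\sigma$.

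**Definition 6 (ladders)** For finite $h$, let $\mathcal S_h$ consist of the subsets of $\omega$ with at most $h$ members. Let $\mathcal S_\omega$ be the Schreier family, consisting of $\emptyset$ and the nonempty finite sets $S$ with $|S|\le\min S$. For $h\le\omega$, put

$$Z^h_\sigma=\varphi_\sigma[\mathcal S_h],\qquad Z^h=\bigcup_{\sigma\text{ a fork}}Z^h_\sigma.$$

The *depth* of $z=\varphi_\sigma(S)$ is $d(z)=|S|$.

The set $Z^h$ is countable, and every member of $T$ extends to a point of depth 0.

**Proposition 11**

1. *The sets $X_\sigma$ are disjoint from $F$ and from one another, so depth is well defined.*
2. *The set $F\cup Z^h$ is closed, as is $F\cup\{z\in Z^h:d(z)\le i\}$ for each $i$.*
3. *Each $z\in Z^h$ has a neighborhood containing no other point of $Z^h$ of depth at most $d(z)$.*

Proof: A member of $X_\sigma$ differs from a member of $F$ exactly at position $|\sigma|$. Since members of $F$ differ in at least three positions, it lies outside $F$ and determines that position, and hence $\sigma$. This proves 1.

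If $x\notin F$, choose $t$ with $x|t\notin T$. Then $[x|t]$ misses $F$, and it meets $X_\sigma$ only if $\sigma$ is an initial segment of $x|t$. So it meets only finitely many of these disjoint closed sets. It follows that the union of $F$ with any choice of closed subsets of the $X_\sigma$ is closed. Each $\mathcal S_h$ is closed, since nonmembership is witnessed by a finite initial segment. This proves 2.

It also follows that $z=\varphi_\sigma(S)$ has a neighborhood meeting no other $X_{\sigma'}$. Every set sufficiently close to the finite set $S$ includes $S$, which proves 3. ⊣

**Proposition 12 (stacking lemma)** *Suppose an implementation identifies $\Theta$ given $Z^h$, and points of consecutive depths always lie in different cells. Let $\sigma$ be a fork and let $z_0=\varphi_\sigma(\emptyset)$. For each finite $j\le h$, some $z\in Z^h_\sigma$ of depth $j$ satisfies*

$$r_{\sigma1}(z)\ge r_{\sigma1}(z_0)+j.$$

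Proof: Success implies $Z^h\subseteq\operatorname{dom}(r)$. We construct $z_i=\varphi_\sigma(S_i)$ for $i\le j$, with $|S_i|=i$ and $S_i\subseteq[j,\infty)$. Such sets belong to $\mathcal S_h$.

Given $z_i$ with $i<j$, choose $t>|\sigma|$ such that $z_i\in b_{z_i|t}\subseteq\Theta(z_i)$. For sufficiently large $m$, the point $z_{i+1}=\varphi_\sigma(S_i\cup\{m\})$ extends $z_i|t$. It lies in another cell, so after $z_i|t$ it is ranked strictly above $z_i$. Both points fit all the data in $z_i|t$. By proposition 2.1, $r_{\sigma1}(z_{i+1})>r_{\sigma1}(z_i)$. ⊣

**Proposition 13 (return lemma)** *Let $\alpha\ge1$ and $Z^h\subseteq\operatorname{dom}(r)$. Suppose the implementation retracts only finitely often on each member of $F$. Then there is a $\tau_0\in T$ with the following properties.*

1. *If $\tau_0\subseteq\tau\subseteq\tau'\in T$, then $b_{\tau'}\subseteq b_\tau$.*
2. *Let $\sigma\supseteq\tau_0$ be a fork, and let $z\in Z^h_\sigma$ satisfy $r_{\sigma1}(z)\ge\alpha$. Whenever $t>|\sigma|$ and $z\in b_{z|t}$, the set $b_{z|t}$ also contains a world $w\in b_\sigma$ with $w(|\sigma|)=0$.*

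Proof: If no $\tau_0$ satisfied 1, every member of $T$ could be extended within $T$ so as to produce another retraction. Iterating would give a stream with infinitely many retractions. It would belong to $F$, since $F$ is closed. So fix $\tau_0$ satisfying 1.

For 2, write $z=\sigma1x$ and put $e=\sigma0x\in F$. The segment $e|t$ extends to a member of $Z^h$, so $b_{e|t}\ne\emptyset$ by proposition 2.1. Choose $w\in b_{e|t}$. By 1, $w\in b_{e|s}$ whenever $|\sigma|\le s\le t$. In particular, $w\in b_\sigma$. By proposition 2.3, $w$ agrees with $e$ on $[|\sigma|,t)$.

Now follow the data from $z$ instead. Since $w\in b_\sigma$ and $w(|\sigma|)=0$, proposition 2.2 gives

$$r_{\sigma1}(w)=\alpha\le r_{\sigma1}(z).$$

The worlds $w$ and $z$ agree at all later positions below $t$. Hence $r_{z|t}(w)\le r_{z|t}(z)=0$. ⊣

**Proposition 14 (restrictiveness)** *Let $1\le n<\omega$.*

1. *There is a question with $n+1$ cells, identifiable given $U$ with $n$ retractions, that neither operator can identify given $F\cup Z^{n-1}$ with $\alpha\le n$.*
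2. *There is a question with two cells, identifiable given $U$, that neither operator can identify given $F\cup Z^\omega$ with finite $\alpha$. This remains so if positive finite values of $\alpha$ are selected as a function of the data.*
3. *The set $Z^n$ is identifiable with $n$ retractions. With $\alpha\le n$, neither operator can identify it under any finite bound on retractions.*

Proof: *The questions.* For 1, take $h=n-1$ and define

$$\lambda(x)=\begin{cases}0&\text{if }x\in F,\\ d(x)+1&\text{if }x\in Z^h,\\ n&\text{otherwise.}\end{cases}$$

Let the cells of $\Theta$ be the level sets of $\lambda$. On $\tau$, conjecture the set of members of $[\tau]$ that minimize $\lambda$. Each set $\{x:\lambda(x)\le i\}$ is closed by proposition 11.2. So along any $e$ the minimum eventually equals $\lambda(e)$, and this method identifies $\Theta$. It retracts only when the minimum increases, hence at most $n$ times.

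For 2, take $h=\omega$. Let one cell consist of the points of $Z^\omega$ of even depth, and let the other be its complement. The first cell is countable. The second is the union of $F$, a countable set, and the open set $U-(F\cup Z^\omega)$. Both cells are countable unions of closed sets, so $\Theta$ is identifiable by proposition 1.1.

*The lower bounds in 1 and 2.* In both questions, $F$ lies in one cell $C$, points of depth 0 lie outside $C$, and consecutive depths lie in different cells. Members of $F$ are limits of points of depth 0, so proposition 9 excludes $\alpha=0$.

Suppose an implementation with $\alpha\ge1$ succeeds given $F\cup Z^h$. On each $e\in F$ it eventually believes $e$, and by proposition 2.3 it never retracts afterward. Take $\tau_0$ from proposition 13. Choose $e\in F\cap[\tau_0]$, then $s\ge|\tau_0|$ with $b_{e|s}\subseteq C$, and then a fork $\sigma\supseteq e|s$. By proposition 13.1,

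$$b_{\sigma1}\subseteq b_\sigma\subseteq C.$$

Thus $z_0=\varphi_\sigma(\emptyset)$ has $r_{\sigma1}(z_0)\ge1$.

In case 1, let $j=n-1$. In case 2, let $j$ be an even number with $j\ge\alpha$. Either way, $j+1\ge\alpha$ and points of depth $j$ lie outside $C$. Proposition 12 supplies $z\in Z^h_\sigma-C$ with $r_{\sigma1}(z)\ge\alpha$. For large $t$, success requires $z\in b_{z|t}\subseteq\Theta(z)$. But proposition 13.2 puts a member of $b_\sigma\subseteq C$ into $b_{z|t}$, a contradiction.

The exact value of $\alpha$ was used only at the revision from $\sigma$ to $\sigma1$. At the other revisions, only its positivity was used. In case 2, $j$ is chosen after $\sigma$, so the proof also covers values that vary with the data.

*Part 3.* On $\tau$, conjecture the set of points of least depth in $Z^n\cap[\tau]$. This method identifies $Z^n$ by proposition 11.3. It retracts only when the least depth increases, hence at most $n$ times.

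Points of depth 0 are limits of points of depth 1, so proposition 9 excludes $\alpha=0$. Suppose an implementation with $1\le\alpha\le n$ identifies $Z^n$ with $N$ retractions. Every member of $T$ extends to a member of $Z^n$, so the implementation also retracts at most $N$ times on each member of $F$.

Take $\tau_0$ from proposition 13 and a fork $\sigma\supseteq\tau_0$. Proposition 12, applied to the singleton question, gives $z\in Z^n_\sigma$ with $r_{\sigma1}(z)\ge n\ge\alpha$. By proposition 13.2, $b_{z|t}\ne\{z\}$ for every $t>|\sigma|$, a contradiction. ⊣

**Proof of proposition 5** A method that identifies $K$ identifies every question given $K$. When $K$ is countable, the singleton question is itself identifiable. So the first two cases follow from propositions 1.4, 8, 9 and 10. Proposition 9 applies because variation classes have no isolated points.

Let $K$ be uncountable. The value $\omega$ suffices by proposition 1.2. Every uncountable analytic set includes a nonempty perfect set (Kechris 1995, theorem 29.1), so choose such a set $P\subseteq K$.

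Whenever $P\cap[\tau]$ is nonempty, it is uncountable, and so contains two streams that are not finite variants. Thus $\tau$ has two extensions of equal length, both extendible in $P$, that differ in at least three positions. Iterate this splitting from the empty sequence. The limits form a perfect set $F\subseteq P$ whose distinct members differ in at least three positions.

For this $F$, each point of $Z^\omega$ is a binary finite variant of a member of $F$. Hence $F\cup Z^\omega\subseteq K$, and proposition 14.2 excludes every finite $\alpha$. ⊣

## 0.11 Appendix III: A Positive Result for Answering

**Proof of proposition 6** We may assume $K\ne\emptyset$. By proposition 1.1, write $K=\bigcup_iC_i$, where each $C_i$ is closed in $K$ and contained in a cell. Let $H_\tau$ be the first $C_i$ that meets $[\tau]$, and choose $y_\tau\in H_\tau\cap[\tau]$. If there is no such $C_i$, let $H_\tau=\emptyset$ and choose any $y_\tau\in[\tau]$.

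We first define a cost $k$ under which $y_\tau$ is always nearly optimal in $[\tau]$. We then adjust it to favor the sets $H_\tau$.

*The cost.* Put $Q_{-1}=\emptyset$. For $s\ge0$, let $Q_s$ consist of

- the members of $Q_{s-1}$;
- the constant streams with values $0,\ldots,s+1$;
- each $y_\tau$ such that $|\tau|\le s$ and $\tau(n)\in\{w(n):w\in Q_{s-1}\}$ for all $n<|\tau|$.

By induction, each $Q_s$ is finite. Say that a pair $(\ell,S)$, with $\ell\in\omega$, *describes* a finite or infinite sequence $x$ if

- $x(n)\in\{w(n):w\in Q_{\ell+n}\}$ at every position $n$ of $x$, and
- $S$ is a break set for $x$ relative to the pool $(Q_{\ell+n})_{n\in\omega}$.

Let $k(x)$ be the least value of $\ell+|S|$ over descriptions of $x$. A description remains one if $\ell$ is increased. Because of the constant streams, every finite sequence has a description. Together with proposition 7.1, they also ensure that the set $D$ of describable streams is closed under finite variation.

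By propositions 7.1–7.3, descriptions restrict to initial segments, and a description of $\sigma$ also describes some stream in $[\sigma]$. So $k$ is nondecreasing under extension, and

$$k(\sigma)=\min\{k(x):x\in D\cap[\sigma]\}.$$

We need three further facts.

(i) *If $k(e|t)$ is bounded, then for all large $t$, the stream $e$ is the unique $x\in[e|t]$ with $k(x)=k(e|t)$.*

Suppose $x\in[\sigma]$ and $k(x)=k(\sigma)$. An optimal description of $x$ has $\ell\le k(\sigma)$ and $S\subseteq[0,|\sigma|)$. So $x$ follows a member of $Q_{k(\sigma)+|\sigma|}$ after $\sigma$, and there are only finitely many such $x$. Once $k(e|t)$ is constant, these nonempty finite subsets of $[e|t]$ decrease. They eventually equal $\{e\}$.

(ii) *Each of $k(y_\tau)$, $k(\tau0)$ and $k(\tau1)$ is at most $k(\tau)+1$.*

If $(\ell,S)$ describes $\tau$, then $y_\tau\in Q_{\ell+|\tau|}$ by construction. Hence $(\ell,S\cup\{|\tau|\})$ describes $y_\tau$. It also describes $\tau0$ and $\tau1$, since $Q_0$ contains the constant streams with values 0 and 1.

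(iii) *Put $k[\sigma,\neg a]=\min_{c\ne a}k(\sigma c)$. If $c\ne a$ and $\sigma ax\in D$, then*

$$k(\sigma ax)-k(\sigma a)\le k(\sigma cx)-k[\sigma,\neg a]+2.$$

Take optimal descriptions $(\ell,S)$ of $\sigma cx$ and $(\ell',S')$ of $\sigma a$. Put $m=|\sigma|+1$.

Case 1: $\ell'\ge\ell$. By proposition 7.4, $(\ell',S'\cup\{m\}\cup(S\cap[m,\infty)))$ describes $\sigma ax$. Also $|S\cap[m,\infty)|\le k(\sigma cx)-k(\sigma c)$. Thus $k(\sigma ax)-k(\sigma a)\le k(\sigma cx)-k(\sigma c)+1$, which implies (iii).

Case 2: $\ell'<\ell$. Then $(\ell,S\cup\{|\sigma|\})$ describes $\sigma ax$, so $k(\sigma ax)\le k(\sigma cx)+1$. By (ii), $k[\sigma,\neg a]\le k(\sigma)+1\le k(\sigma a)+1$. These two inequalities give (iii).

*The initial state.* For $y\in D$, let $\pi(y)$ be the shortest initial segment of $y$ with $k(\pi(y))\ge k(y)-2$. It exists by (i). Call $y$ *favored* if $y\in H_{\pi(y)}$, and define $r$ on $D$ by

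$$r(y)=\begin{cases}k(y)&\text{if $y$ is favored,}\\k(y)+2&\text{otherwise.}\end{cases}$$

The stream $y_\emptyset$ belongs to $Q_0$ and is favored, so $r$ attains 0. Since $k\le r\le k+2$, fact (iii) gives

$$r(\sigma ax)-r[\sigma a]\le k(\sigma cx)-k[\sigma,\neg a]+4\le r(\sigma cx)-r[\sigma,\neg a]+6.$$

So $r$ is 7-stable. By proposition 3, memory is perfect and $b_\tau$ is the set of minimizers of $r$ in $[\tau]$.

*Convergence.* Fix $e\in K$, and let $C$ be the first $C_i$ containing $e$. The earlier sets are closed in $K$ and omit $e$, so some $[e|t_0]$ misses them all. Therefore:

(iv) $H_{e|t}=C$ for all $t\ge t_0$, and $H_{e|j}\cap[e|t_0]\subseteq C$ for all $j$.

Let $\tau=e|t$ with $t\ge t_0$, and let $y\in b_\tau$. Then

$$k(\tau)\le k(y)\le r(y)=r[\tau]\le k(\tau)+2,$$

so $\pi(y)$ is an initial segment of $\tau$. If $y$ is favored, (iv) gives $y\in C$. If $y$ is not favored, then

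(v) $k(y)=k(\tau)$ and $r[\tau]=k(\tau)+2$.

Case A: $k(e|t)$ is bounded. For all large $t$, facts (i) and (v) show that any unfavored member of $b_\tau$ equals $e$, and so belongs to $C$.

Case B: $k(e|t)$ is unbounded. For all large $t$ we have $k(\tau)>k(e|t_0)+2$. By (ii), $k(\tau)\le k(y_\tau)\le k(\tau)+1$. So $\pi(y_\tau)=e|j$ for some $j$ with $t_0<j\le t$. By (iv), $y_\tau\in H_\tau=C=H_{e|j}$. Thus $y_\tau$ is favored and $r[\tau]\le k(\tau)+1$. By (v), $b_\tau$ has no unfavored members.

In both cases, $\emptyset\ne b_{e|t}\subseteq C\subseteq\Theta(e)$ for all large $t$. ⊣
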